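\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,bm}
\usepackage{cite}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dl}{\bm{\Delta}}
\newcommand{\Gm}{\bm{\Gamma}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\La}{\bm{\Lambda}}
\begin{document}

\title{\LARGE \bf Sharp Bounds on the Total Disagreement of\\ Matrix-Scaled Consensus over Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
This paper determines how much disagreement the matrix-scaled consensus algorithm can accumulate on a fixed, connected, undirected graph. The \emph{total disagreement} $J$ is the time integral of the Laplacian potential of the scaled states. For symmetric scaling matrices, $J$ is half of a weighted squared distance $U$ between the initial and final states. For asymmetric definite scaling matrices this identity is lost. Suppose that, up to sign, their numerical ranges lie in a sector of half-angle $\theta<\pi/2$ about the positive axis, and that a condition number of each is at most $\kappa$. It is shown that $J$ and $U$ then differ by a factor of at most $C\min\{d,\log_2(2q)\}^{2\theta/\pi}$, where $d$ is the state dimension, $q$ is the number of distinct scaling matrices, and $C$ depends only on $\kappa$. Explicit networks on unweighted graphs attain this order in both directions. In particular, for fixed $\theta$ and $\kappa$, the worst case among at most $n$ agents has the exact order $\min\{d,\log n\}^{2\theta/\pi}$. The results extend to sufficiently damped double-integrator agents that start at rest.
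\end{abstract}

\section{Introduction}
A consensus algorithm is judged by its transient as well as by its limit. A common measure of the transient is the sum of squared differences across the edges, integrated over time. For the standard algorithm on a connected undirected graph, this integral is half the squared distance from the initial state to the final one, whatever the graph. A similar independence of the topology is known for resistive losses in power networks \cite{Tegling}, and quadratic performance measures have been studied for symmetric matrix weights \cite{Foight}.

Extending the scaled consensus model of \cite{Roy}, the authors of \cite{Trinh} assigned a positive or negative definite matrix $\m{S}_i\in\mb{R}^{d\times d}$ to each of $n$ agents and proposed the law\footnote{The notation is collected in Section~\ref{sec:2}.}
\begin{equation}\label{eq:law}
\dot{\m{x}}_i=\text{sign}(\m{S}_i)\sum_{j\in\mc{N}_i}w_{ij}(\m{S}_j\m{x}_j-\m{S}_i\m{x}_i).
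\end{equation}
The matrix $\m{S}_i$ models a private belief system on $d$ topics, and agents that share it end in the same cluster. It need not be symmetric, and rotations are the main examples. Convergence was proved in \cite{Trinh} with the Lyapunov function $V=\sum_{\{i,j\}\in\mc{E}}w_{ij}\|\m{S}_i\m{x}_i-\m{S}_j\m{x}_j\|^2$. Edge weights, nonlinear couplings and general linear agents were treated in \cite{Trinh2}.

This paper asks how large $J=\int_0^\infty V\,dt$ can be, compared with the weighted squared distance $U$ that separates the agents from their limit. For symmetric $\m{S}_i$, an energy identity gives $J=U/2$. For asymmetric $\m{S}_i$, the decay estimate for $V$ in \cite{Trinh} bounds $J/U$ only in terms of the Laplacian eigenratio $\lambda_n/\lambda_2$, which is already of order $n^2$ on a path. It therefore leaves open whether asymmetry becomes expensive in networks with many agents, many topics, or many belief systems.

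The answer has three parts. Let $\theta$ bound the angle of asymmetry and $\kappa$ the conditioning of each $\m{S}_i$ (Assumption~\ref{ass}), and let $q$ be the number of distinct scaling matrices. First, on every connected undirected graph, both $J/U$ and $U/J$ are at most
\begin{equation}\label{eq:order}
C(\kappa)\,\min\{d,\log_2(2q)\}^{2\theta/\pi}.
\end{equation}
Thus, for fixed $\kappa$, a large ratio requires many topics and also exponentially many belief systems. Second, the order \eqref{eq:order} is attained in both directions, for every $\theta\in(0,\pi/2)$ and with no logarithmic gap. Third, the same orders hold, after division by the damping gain, for the double-integrator law of \cite{Trinh}, if the damping is large enough and the agents start at rest.

The closest earlier results belong to harmonic analysis, where a bound on $J/U$ is called a quadratic estimate for a multiplicative perturbation of the Laplacian. On the real line, such an estimate is a form of the theorem of Coifman, McIntosh and Meyer \cite{CMM}. The extensions in \cite{MN,DO} use volume doubling and heat kernel bounds, which do not hold uniformly over graphs. For abstract positive operators the estimate fails \cite{McIntosh,AMN}. For matrix coefficients, sharp growth in $d$ is known for paraproducts, where it is logarithmic \cite{NPTV,Mei}. In \eqref{eq:order} the growth is a power determined by the angle, and it is capped by $\log q$ in every dimension.

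The proof localizes the virtual consensus point of \cite{Trinh}. The local points turn out to form a martingale adapted to an accretive function in the sense of Coifman, Jones and Semmes \cite{CJS}, through a Markov chain construction in the spirit of Rota \cite{Rota}. The number $q$ enters through an entropy bound on martingale variation, as in \cite{Neyman}. The examples combine a Toeplitz matrix with a lacunary diagonal matrix, as in \cite{McIntosh,AMN}, and use the conjugation by sign matrices from \cite{Mei}.

Section~\ref{sec:2} sets up the problem. Single and double integrators are analyzed in Sections~\ref{sec:3} and~\ref{sec:4}. Section~\ref{sec:5} constructs the worst-case networks, and Section~\ref{sec:6} gives conclusions.

\section{Preliminaries}\label{sec:2}
\subsection{Notations}
A Euclidean space is a finite-dimensional real inner product space. For an operator $\m{T}$ on it, $\|\m{T}\|$ is the operator norm, $\m{T}^*$ is the adjoint, and $W(\m{T})$ is the numerical range, that is, the set of values $\ip{\m{T}\m{z}}{\m{z}}$ over complex unit vectors $\m{z}$. The imaginary unit is $\mathrm{i}$.

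Throughout, $0<\theta<\pi/2$, $\kappa\ge1/\cos\theta$, and
\[
\gamma=2\theta/\pi\in(0,1).
\]
The letter $C$ denotes positive constants that depend only on $\kappa$ and may change from line to line. Define
\begin{align*}
\Sigma&=\{s\in\mb{C}:|\text{Im}\,s|\le\tan\theta\;\text{Re}\,s\},\\
\mc{D}&=\{s\in\Sigma:\text{Re}\,s\ge1/\kappa\},
\end{align*}
and let $\mc{M}$ be the class of real operators $\m{A}$ with $\|\m{A}\|\le1$ and $W(\m{A})\subset\mc{D}$. This class is closed under convex combinations, adjoints, orthogonal direct sums and compressions to subspaces. If $\m{A}\in\mc{M}$ and $\m{u}=\m{A}\m{z}$, then $\ip{\m{A}^{-1}\m{u}}{\m{u}}=\overline{\ip{\m{A}\m{z}}{\m{z}}}$ and $\|\m{u}\|\le\|\m{z}\|\le\kappa\|\m{u}\|$. Hence
\begin{equation}\label{eq:inv}
\|\m{A}^{-1}\|\le\kappa,\qquad W(\m{A}^{-1})\subset\mc{D}.
\end{equation}

\subsection{Useful lemmas}
\begin{Lemma}\cite{CP}\label{lem:CP}
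If $f$ is holomorphic near $W(\m{T})$, then $\|f(\m{T})\|\le(1+\sqrt2)\max_{W(\m{T})}|f|$.
\end{Lemma}

In particular, if $W(\m{T})\subset\Sigma$, then for $t>0$ and $k=1,2$,
\begin{equation}\label{eq:analytic}
\|(t\m{T})^ke^{-t\m{T}}\|\le(1+\sqrt2)\Big(\frac{k}{e\cos\theta}\Big)^k.
\end{equation}
Also $\|e^{-t\m{T}}\|\le1$, since $\m{T}+\m{T}^*$ is positive semidefinite.

Three classical inequalities will be used. Doob's inequality states that $\E\max_k\|\E_k\m{f}\|^2\le4\E\|\m{f}\|^2$, where $\E_k$ are the conditional expectations of a filtration. Pinsker's inequality states that $\|\bm{\pi}-\bm{\pi}'\|_1^2\le2\sum_a\pi_a\ln(\pi_a/\pi_a')$ for probability vectors. Hilbert's inequality states that the kernel $1/(s+t)$ defines an operator of norm $\pi$ on $L^2(0,\infty)$; equivalently, the Laplace transform has norm $\sqrt\pi$ on that space.

The next lemma replaces the Pythagorean theorem. Bounds of this type with an exponent below one were introduced for Galerkin methods by Feischl \cite{Feischl}; see also \cite{Gantumur,FN}. The exponent $\gamma$ is needed here, so a proof is included.

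\begin{Lemma}\label{lem:nest}
Let $\m{A}\in\mc{M}$ act on a Euclidean space with subspaces $\mc{H}_0\subseteq\dots\subseteq\mc{H}_N$. If $\m{h}_k\in\mc{H}_k$ and $\m{A}\m{h}_k\perp\mc{H}_{k-1}$ for $k=1,\dots,N$, then
\[
\sum_{k=1}^N\|\m{h}_k\|^2\le5\kappa^2N^\gamma\Big\|\sum_{k=1}^N\m{h}_k\Big\|^2.
\]
\end{Lemma}
\begin{proof}
Zero vectors $\m{h}_k$ can be discarded with their subspaces, so assume that there are none. The compression of $\m{A}^*$ to $\mc{H}_{k-1}$ is invertible. Hence there is $\m{z}_k\in\m{h}_k+\mc{H}_{k-1}$ with $\m{A}^*\m{z}_k\perp\mc{H}_{k-1}$. The orthogonality relations give $\ip{\m{A}\m{h}_j}{\m{z}_k}=0$ for $j\ne k$, and
\[
\ip{\m{A}\m{z}_k}{\m{z}_k}=\ip{\m{A}\m{h}_k}{\m{z}_k}=\ip{\m{A}\m{h}_k}{\m{h}_k}=:c_k^2,\quad c_k>0.
\]
The matrix $\m{T}$ with entries $t_{jk}=\ip{\m{A}\m{z}_k}{\m{z}_j}/(c_jc_k)$ is upper triangular with unit diagonal. Thus $(\m{T}-\m{I})^N=\m{0}$, and the $\m{z}_k$ are linearly independent. For $\m{a}\in\mb{C}^N$, one has $\m{a}^*\m{T}\m{a}=\ip{\m{A}\m{u}}{\m{u}}$ with $\m{u}=\sum_ka_k\m{z}_k/c_k$. Therefore $W(\m{T})\subset\Sigma\setminus\{0\}$.

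On this set $\text{Re}\,s^{1/\gamma}\ge0$. So $b(s)=(s^{1/\gamma}-1)/(s^{1/\gamma}+1)$ satisfies $|b|\le1$ and $|1-b|\le2|s|^{-1/\gamma}$. The function $f(s)=s(1-b(s)^N)$ then obeys
\[
|f(s)|\le2|s|\min\{1,N|s|^{-1/\gamma}\}\le2N^\gamma.
\]
Since $b^N$ vanishes to order $N$ at $s=1$, we have $f(\m{T})=\m{T}$. Lemma~\ref{lem:CP} gives $\|\m{T}\|\le5N^\gamma$.

Put $\m{h}=\sum_k\m{h}_k$, $\m{z}=\sum_k\m{z}_k$ and $\m{c}=[c_1,\dots,c_N]^\top$. Then $\|\m{z}\|^2\le\kappa\ip{\m{A}\m{z}}{\m{z}}=\kappa\,\m{c}^\top\m{T}\m{c}$, so
\[
\|\m{c}\|^4=\ip{\m{A}\m{h}}{\m{z}}^2\le\kappa\|\m{T}\|\|\m{c}\|^2\|\m{h}\|^2.
\]
The claim follows from $\sum_k\|\m{h}_k\|^2\le\kappa\|\m{c}\|^2$.
\end{proof}

\subsection{Algebraic graph theory}
The graph $\mc{G}=(\mc{V},\mc{E})$, with $\mc{V}=\{1,\dots,n\}$ and $n\ge2$, is fixed, undirected and connected. Its edges have weights $w_{ij}=w_{ji}>0$, and $\mc{N}_i$ is the neighbor set of $i$. The graph is unweighted if all weights equal one. Its Laplacian $\m{L}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. A bar denotes the Kronecker product with $\m{I}_d$, as in $\bar{\m{L}}=\m{L}\otimes\m{I}_d$. For $\m{z}=\text{vec}(\m{z}_1,\dots,\m{z}_n)\in\mb{R}^{dn}$, let
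\[
V(\m{z})=\m{z}^\top\bar{\m{L}}\m{z}=\sum_{\{i,j\}\in\mc{E}}w_{ij}\|\m{z}_i-\m{z}_j\|^2.
\]

\subsection{Matrix-scaled consensus and total disagreement}
A scaling matrix is positive (negative) definite if its symmetric part is, and then $\text{sign}(\m{S}_i)=1$ (resp., $-1$). Write $|\m{S}_i|=\text{sign}(\m{S}_i)\m{S}_i$, $\m{S}=\text{blkdiag}(\m{S}_i)$, $|\m{S}|=\text{blkdiag}(|\m{S}_i|)$ and $\Th=|\m{S}|\bar{\m{L}}$. By \cite[Thm.~1]{Trinh} and \cite[Thm.~4.1]{Trinh2}, under \eqref{eq:law} each $\m{x}_i(t)$ converges exponentially to $\m{x}_i^\infty=\m{S}_i^{-1}\m{x}^a$, where
\begin{equation}\label{eq:virtual}
\m{x}^a=\Big(\sum_{j}|\m{S}_j|^{-1}\Big)^{-1}\sum_{j}|\m{S}_j|^{-1}\m{S}_j\m{x}_j(0)
\end{equation}
is the virtual consensus point. The error $\m{y}=\m{S}(\m{x}-\m{x}^\infty)$ satisfies
\begin{equation}\label{eq:y}
\dot{\m{y}}=-\Th\m{y},\qquad\sum_i|\m{S}_i|^{-1}\m{y}_i=\m{0}.
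\end{equation}

\begin{Definition}
The \emph{total disagreement} of a solution of \eqref{eq:law} and its \emph{squared distance to the limit} are
\begin{align*}
J&=\int_0^\infty V(\m{S}\m{x}(t))\,dt,\\
U&=(\m{x}(0)-\m{x}^\infty)^\top|\m{S}|(\m{x}(0)-\m{x}^\infty).
\end{align*}
\end{Definition}

Equivalently, $J=\int_0^\infty V(\m{y})\,dt$ and $U=\m{y}(0)^\top|\m{S}|^{-1}\m{y}(0)$. If all $\m{S}_i$ are symmetric, the derivative of $\m{y}^\top|\m{S}|^{-1}\m{y}$ is $-2V(\m{y})$, so $J=U/2$.

\begin{Assumption}\label{ass}
With $\mu_i=\|\m{S}_i^{-1}\|$, each normalized matrix $\m{A}_i=\mu_i^{-1}|\m{S}_i|^{-1}$ belongs to $\mc{M}$.
\end{Assumption}

In other words, $W(|\m{S}_i|)\subset\Sigma$, and the norm of $|\m{S}_i|^{-1}$ is at most $\kappa$ times the least eigenvalue of its symmetric part. Every finite family of definite matrices satisfies this for some $\theta$ and $\kappa$. No relation is imposed between the magnitudes of different $\m{S}_i$. For example, nonzero multiples of planar rotations by angles in $[-\theta,\theta]$ are allowed with $\kappa=1/\cos\theta$.

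Let $q\le n$ be the number of distinct $\m{A}_i$, that is, of distinct scaling matrices up to scalar factors. Define
\[
m=\min\{d,\log_2(2q)\}\ge1.
\]

\section{Total disagreement of single-integrator agents}\label{sec:3}
\subsection{Local virtual consensus points}
Let Assumption~\ref{ass} hold. In this section and the next, $\mb{R}^{dn}$ carries the inner product $\ip{\m{u}}{\m{z}}_\mu=\sum_i\mu_i\m{u}_i^\top\m{z}_i$. Norms, adjoints and numerical ranges of operators on $\mb{R}^{dn}$ refer to it. Put $\m{M}=\text{diag}(\mu_i)$, $\Dl=\bar{\m{M}}^{-1}\bar{\m{L}}$ and $\m{A}=\text{blkdiag}(\m{A}_i)$. Then $\Dl$ is self-adjoint and positive semidefinite, $\m{A}\in\mc{M}$, $\m{A}^*=\m{A}^\top$, and
\begin{gather*}
\Th=\m{A}^{-1}\Dl,\qquad V(\m{z})=\|\Dl^{1/2}\m{z}\|_\mu^2,\\
U=\ip{\m{A}\m{y}(0)}{\m{y}(0)}_\mu\ge\kappa^{-1}\|\m{y}(0)\|_\mu^2.
\end{gather*}

The operator $\Gm=\Dl^{1/2}\m{A}^{-1}\Dl^{1/2}$ satisfies $\Dl^{1/2}\Th=\Gm\Dl^{1/2}$. By \eqref{eq:inv}, $W(\Gm)\subset\Sigma$ and $V(\m{z})\le\kappa\ip{\Gm\m{z}}{\m{z}}_\mu$. For $\m{F}=(t\Gm)^ke^{-t\Gm}$, it follows that
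\[
\|\Dl^{1/2}\m{F}^*\m{z}\|_\mu^2\le\kappa\ip{\m{F}\Gm\m{F}^*\m{z}}{\m{z}}_\mu\le\kappa\|\m{F}\Gm\|\|\m{F}\|\|\m{z}\|_\mu^2.
\]
Taking adjoints and using \eqref{eq:analytic} gives
\begin{equation}\label{eq:smooth}
\|(t\Gm)^ke^{-t\Gm}\Dl^{1/2}\|^2\le C/t,\qquad k=0,1.
\end{equation}

For $t>0$, let $\m{P}(t)=[p_{ij}(t)]=(\m{I}_n+t\m{M}^{-1}\m{L})^{-1}$. As the inverse of a nonsingular M-matrix, it is nonnegative. Its rows sum to one, and $\mu_ip_{ij}=\mu_jp_{ji}$. Define the \emph{local virtual consensus points}
\[
\bm{\xi}_i(t)=\Big(\sum_jp_{ij}(t)\m{A}_j\Big)^{-1}\sum_jp_{ij}(t)\m{A}_j\m{y}_j(0).
\]
This is the formula \eqref{eq:virtual} for the error, with the weights $\mu_j$ replaced by row $i$ of $\m{P}(t)$. The inverse exists because $\mc{M}$ is convex. The next lemma shows that the spread
\[
D(t)=\sum_{i,j}\mu_ip_{ij}(t)\|\bm{\xi}_i(t)-\bm{\xi}_j(t)\|^2
\]
of these points controls the true disagreement.

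\begin{Lemma}\label{lem:compare}
For every $t>0$, $tV(\m{y}(t))\le CD(t)$.
\end{Lemma}
\begin{proof}
Fix $t$, and let $\m{r}=\bar{\m{P}}\m{A}(\m{y}(0)-\bm{\xi})$. By the definition of $\bm{\xi}_i$,
\[
\m{r}_i=\sum_jp_{ij}\m{A}_j(\bm{\xi}_i-\bm{\xi}_j),
\]
so Jensen's inequality gives $\|\m{r}\|_\mu^2\le D$. Since $\bar{\m{P}}=(\m{I}+t\Dl)^{-1}$ is self-adjoint and $t\Dl\bar{\m{P}}=\m{I}-\bar{\m{P}}$,
\[
tV(\bar{\m{P}}\bm{\xi})+\|\bm{\xi}-\bar{\m{P}}\bm{\xi}\|_\mu^2=\ip{(\m{I}-\bar{\m{P}})\bm{\xi}}{\bm{\xi}}_\mu=D/2.
\]
Hence $\m{e}=\bm{\xi}-\bar{\m{P}}\bm{\xi}+\m{A}^{-1}\m{r}$ has $\|\m{e}\|_\mu^2\le CD$. Solving the definition of $\m{r}$ for $\m{y}(0)$ gives $\m{y}(0)=\bar{\m{P}}\bm{\xi}+\m{e}+t\Th\m{r}$. Thus
\begin{align*}
\Dl^{1/2}\m{y}(t)={}&e^{-t\Gm}\Dl^{1/2}\bar{\m{P}}\bm{\xi}+e^{-t\Gm}\Dl^{1/2}\m{e}\\
&+t\Gm e^{-t\Gm}\Dl^{1/2}\m{r}.
\end{align*}
The first term has squared norm at most $V(\bar{\m{P}}\bm{\xi})\le D/(2t)$. By \eqref{eq:smooth}, the other two have squared norms at most $CD/t$.
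\end{proof}

\subsection{Two martingale estimates}
Consider a finite probability space with a filtration $\mc{F}_0\subseteq\dots\subseteq\mc{F}_K$. Conditional expectation at a time or stopping time $\tau$ is denoted by $\E_\tau$. For a random $d\times d$ matrix $\m{B}$, write
\[
\m{B}_k=\E_k\m{B},\qquad\delta_k=\|\m{B}_k-\m{B}_{k-1}\|^2.
\]

\begin{Lemma}\label{lem:var}
If $\|\m{B}\|\le1$ and $\m{B}$ takes at most $q$ values, then $\E_k\sum_{j>k}\delta_j\le\min\{d,2\ln q\}$ for every $k$.
\end{Lemma}
\begin{proof}
Martingale differences are orthogonal in the Frobenius inner product. So the left side is at most $\E_k\|\m{B}\|_F^2\le d$.

Next, let $\bm{\pi}_j$ be the conditional distribution of $\m{B}$ given $\mc{F}_j$, and let $H_j\in[0,\ln q]$ be its entropy. Then $\delta_j\le\|\bm{\pi}_j-\bm{\pi}_{j-1}\|_1^2$. Pinsker's inequality and $\E_{j-1}\bm{\pi}_j=\bm{\pi}_{j-1}$ give $\E_{j-1}\delta_j\le2(H_{j-1}-\E_{j-1}H_j)$. After applying $\E_k$, the sum over $j>k$ telescopes to at most $2H_k$.
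\end{proof}

\begin{Lemma}\label{lem:mart}
Let $\m{B}$ take values in $\mc{M}$. Suppose that $\E_k\sum_{j>k}\delta_j\le R$ for all $k$, where $R\ge1$ is a constant. For a random vector $\m{f}$, let $\m{v}_k=\m{B}_k^{-1}\E_k(\m{B}\m{f})$. Then
\[
\sum_{k=1}^K\E\|\m{v}_k-\m{v}_{k-1}\|^2\le CR^\gamma\,\E\|\m{f}\|^2.
\]
\end{Lemma}
\begin{proof}
Each $\m{B}_k$ lies in $\mc{M}$. With $Z=\max_k\|\m{v}_k\|^2$, Doob's inequality gives $\E Z\le4\kappa^2\E\|\m{f}\|^2$. For every stopping time $\tau\le K$,
\begin{equation}\label{eq:orth}
\E_\tau[\m{B}(\m{f}-\m{v}_\tau)]=\m{0}.
\end{equation}
Let $Q_k=\sum_{j=1}^k\delta_j$. For $l=0,1,\dots$, let $\tau_l$ be the first $k$ with $Q_k\ge l$, or $K$ if there is none. Then $\tau_0=0$, and $\tau_l=K$ for large $l$. Since $\delta_j\le4$,
\begin{equation}\label{eq:Q}
Q_{\tau_l}\le l+4,\qquad Q_{\tau_l}\ge l\ \text{ if }\tau_l<K.
\end{equation}
Put $\m{h}_l=\m{v}_{\tau_{l+1}}-\m{v}_{\tau_l}$. We estimate a single interval $(\tau_l,\tau_{l+1}]$, then a group of about $2R$ intervals, and then all groups.

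\emph{Step 1: one interval.} Fix $l$, and let $\m{g}_k=\E_k(\m{B}\m{h}_l)$. Write $\m{h}_l=(\m{f}-\m{v}_{\tau_l})-(\m{f}-\m{v}_{\tau_{l+1}})$. By \eqref{eq:orth}, $\m{g}_k=\m{B}_k(\m{v}_k-\m{v}_{\tau_l})$ on the event $\{\tau_l\le k\le\tau_{l+1}\}$. Hence, for $\tau_l<k\le\tau_{l+1}$,
\begin{align*}
\m{B}_k(\m{v}_k-\m{v}_{k-1})={}&\m{g}_k-\m{g}_{k-1}\\
&-(\m{B}_k-\m{B}_{k-1})\m{B}_{k-1}^{-1}\m{g}_{k-1}.
\end{align*}
By \eqref{eq:Q}, the $\delta_k$ in this interval sum to at most $5$. Also, $\sum_k\E\|\m{g}_k-\m{g}_{k-1}\|^2\le\E\|\m{h}_l\|^2$ and $\E\max_k\|\m{g}_k\|^2\le4\E\|\m{h}_l\|^2$. Therefore
\begin{equation}\label{eq:s1}
\E\sum_{\tau_l<k\le\tau_{l+1}}\|\m{v}_k-\m{v}_{k-1}\|^2\le42\kappa^4\,\E\|\m{h}_l\|^2.
\end{equation}

\emph{Step 2: one group.} Let $N=\lceil2R\rceil+4\le7R$ and $\sigma_r=\tau_{rN}$. Equip the random vectors with the inner product $\E(\m{u}^\top\m{z})$. Multiplication by $\m{B}$ is an operator in $\mc{M}$ on this space. The vector $\m{h}_l$ is $\mc{F}_{\tau_{l+1}}$-measurable. By \eqref{eq:orth}, $\m{B}\m{h}_l$ is orthogonal to all $\mc{F}_{\tau_l}$-measurable vectors. Lemma~\ref{lem:nest} gives
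\begin{equation}\label{eq:s2}
\sum_{l=rN}^{rN+N-1}\E\|\m{h}_l\|^2\le5\kappa^2N^\gamma\,\E\|\m{v}_{\sigma_{r+1}}-\m{v}_{\sigma_r}\|^2.
\end{equation}

\emph{Step 3: all groups.} The events $\Omega_r=\{\sigma_r<K\}\in\mc{F}_{\sigma_r}$ decrease with $r$. On $\Omega_{r+1}$, \eqref{eq:Q} gives $Q_K-Q_{\sigma_r}\ge N-4\ge2R$. The hypothesis gives $\E_{\sigma_r}(Q_K-Q_{\sigma_r})\le R$. So $\Omega_{r+1}$ has conditional probability at most $1/2$ given $\mc{F}_{\sigma_r}$. Define
\[
a_r=\E\big[\|\m{v}_{\sigma_r}\|^21_{\Omega_r}\big],\qquad b_r=\E\big[Z\,1_{\Omega_r\setminus\Omega_{r+1}}\big].
\]
The probability bound implies $a_r\le2b_r$, and disjointness implies $\sum_rb_r\le\E Z$. Since $\m{v}_{\sigma_{r+1}}=\m{v}_{\sigma_r}$ outside $\Omega_r$,
\begin{align}
\sum_r\E\|\m{v}_{\sigma_{r+1}}-\m{v}_{\sigma_r}\|^2&\le2\sum_r(a_r+a_{r+1}+b_r)\nonumber\\
&\le10\,\E Z.\label{eq:s3}
\end{align}
Combining \eqref{eq:s1}--\eqref{eq:s3} proves the lemma.
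\end{proof}

\subsection{Performance analysis}
It remains to identify the local virtual consensus points with a sequence $\m{v}_k$ as in Lemma~\ref{lem:mart}. This gives the main result.

\begin{Theorem}\label{thm:main}
Let $\mc{G}$ be undirected and connected, and let Assumption~\ref{ass} hold. Every solution of \eqref{eq:law} satisfies
\[
C^{-1}m^{-2\theta/\pi}\,U\le J\le C\,m^{2\theta/\pi}\,U,
\]
where $m=\min\{d,\log_2(2q)\}$ and $C$ depends only on $\kappa$.
\end{Theorem}
\begin{proof}
A common positive factor in all $\m{S}_i$ leaves the $\m{A}_i$ unchanged and multiplies $J$ and $U$ equally. So assume $\sum_i\mu_i=1$.

Fix $T>0$ and $K\ge1$. Let $t_k=2^{-k}T$ and $\m{P}_k=\m{P}(t_k)$. As $t_{k-1}=2t_k$,
\begin{equation}\label{eq:res}
\m{P}_{k-1}=\tfrac12(\m{I}_n+\m{P}_{k-1})\m{P}_k.
\end{equation}
Define a Markov chain $X_0,\dots,X_K,X$ on $\mc{V}$ as follows. The vertex $X_0$ has distribution $(\mu_i)$. The step from $X_{k-1}$ to $X_k$ has transition matrix $\frac12(\m{I}_n+\m{P}_{k-1})$, and the step from $X_K$ to $X$ has transition matrix $\m{P}_K$. Every vertex of the chain then has distribution $(\mu_i)$. Let $\mc{F}_k$ be generated by $X_0,\dots,X_k$. By \eqref{eq:res} and backward induction, the conditional distribution of $X$ given $\mc{F}_k$ is row $X_k$ of $\m{P}_k$.

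Take $\m{B}=\m{A}_X$ and $\m{f}=\m{y}_X(0)$. Then $\m{v}_k=\bm{\xi}_{X_k}(t_k)$ and $\E\|\m{f}\|^2=\|\m{y}(0)\|_\mu^2$. By Lemma~\ref{lem:var}, Lemma~\ref{lem:mart} applies with $R=2m$. Moreover,
\begin{align*}
&2\,\E\|\m{v}_k-\m{v}_{k-1}\|^2=\sum_j\mu_j\|\bm{\xi}_j(t_k)-\bm{\xi}_j(t_{k-1})\|^2\\
&\qquad\qquad+\sum_{i,j}\mu_ip_{ij}(t_{k-1})\|\bm{\xi}_j(t_k)-\bm{\xi}_i(t_{k-1})\|^2.
\end{align*}
Since $\mu_j=\sum_i\mu_ip_{ij}$ and $\|\m{a}\|^2+\|\m{b}\|^2\ge\frac12\|\m{a}-\m{b}\|^2$, the right side is at least $D(t_{k-1})/2$.

The function $V(\m{y}(t))$ is nonincreasing because $\|e^{-t\Gm}\|\le1$. Lemmas~\ref{lem:compare} and~\ref{lem:mart} now give
\begin{align*}
\int_{t_{K-1}}^{2T}V(\m{y})\,dt&\le\sum_{k=0}^{K-1}t_kV(\m{y}(t_k))\\
&\le C\sum_{k=0}^{K-1}D(t_k)\le Cm^\gamma\|\m{y}(0)\|_\mu^2.
\end{align*}
Let $K\to\infty$ and then $T\to\infty$. The constraint in \eqref{eq:y} has not been used, so
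\begin{equation}\label{eq:all}
\int_0^\infty V(e^{-t\Th}\m{z})\,dt\le Cm^\gamma\|\m{z}\|_\mu^2,\quad\forall\m{z}\in\mb{R}^{dn}.
\end{equation}
This proves the upper bound.

For the lower bound, note that the matrices $\m{S}_i^\top$ satisfy Assumption~\ref{ass} with the same $\mu_i$ and $q$. Let $\tilde{\m{y}}$ solve $\m{A}^\top\dot{\tilde{\m{y}}}=-\Dl\tilde{\m{y}}$ with $\tilde{\m{y}}(0)=\m{y}(0)$. It is bounded, being the scaled state of the transposed network, and
\[
\tfrac{d}{dt}\ip{\m{A}\m{y}}{\tilde{\m{y}}}_\mu=-2\ip{\Dl\m{y}}{\tilde{\m{y}}}_\mu.
\]
Integrate, using $\m{y}(t)\to\m{0}$. The Cauchy--Schwarz inequality and \eqref{eq:all} for the transposed network give
\[
U^2\le4J\int_0^\infty V(\tilde{\m{y}})\,dt\le Cm^\gamma JU,
\]
which is the lower bound.
\end{proof}

The belief systems need not coincide exactly for the bound to be independent of $d$. Let $q(\epsilon)$ be the least size of a subset of $\{\m{A}_1,\dots,\m{A}_n\}$ that has a point within distance $\epsilon$ of every $\m{A}_i$, in the operator norm.

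\begin{Corollary}
Theorem~\ref{thm:main} remains true with $m$ replaced by $1+I^2$, where $I=\int_0^2\sqrt{\ln q(\epsilon)}\,d\epsilon$.
\end{Corollary}
\begin{proof}
We use Dudley's chaining argument \cite{Dudley}. For $s\ge0$, let $\epsilon_s=2^{1-s}$, and let $\m{B}^{(s)}$ be a point nearest to $\m{B}=\m{A}_X$ in a subset that attains $q(\epsilon_s)$. Then $\m{B}^{(0)}$ is constant, and $\m{B}^{(s)}=\m{B}$ for large $s$. The difference $\m{B}^{(s)}-\m{B}^{(s-1)}$ has norm at most $3\epsilon_s$ and takes at most $q(\epsilon_s)^2$ values. Lemma~\ref{lem:var} and Minkowski's inequality give
\[
\Big(\E_k\sum_{j>k}\delta_j\Big)^{1/2}\le\sum_{s\ge1}6\epsilon_s\sqrt{\ln q(\epsilon_s)}\le12I.
\]
Transposition does not change $I$. So the proof of Theorem~\ref{thm:main} applies with $R=144(1+I^2)$.
\end{proof}

\section{Total disagreement of double-integrator agents}\label{sec:4}
\subsection{The consensus law}
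For double integrators, the law proposed in \cite{Trinh} is
\begin{equation}\label{eq:law2}
\ddot{\m{x}}_i=\text{sign}(\m{S}_i)\sum_{j\in\mc{N}_i}w_{ij}(\m{S}_j\m{x}_j-\m{S}_i\m{x}_i)-\alpha\dot{\m{x}}_i,
\end{equation}
with a damping gain $\alpha>0$. Let $J_2=\int_0^\infty V(\m{S}\m{x})\,dt$ along \eqref{eq:law2}. The symbols $J$, $U$ and $\m{x}^\infty$ still refer to the solution of \eqref{eq:law} with the same $\m{x}(0)$.

\subsection{Performance analysis}
\begin{Theorem}\label{thm:double}
Let $\mc{G}$ be undirected and connected, and let Assumption~\ref{ass} hold. Suppose that $\dot{\m{x}}(0)=\m{0}$ and
\[
\rho:=\frac{\lambda_n\max_i\|\m{S}_i\|}{\alpha^2\cos\theta}<1.
\]
Then the solution of \eqref{eq:law2} converges to $\m{x}^\infty$, and
\[
(1+\rho)^{-2}\alpha J\le J_2\le(1-\rho)^{-2}\alpha J.
\]
In particular, for $\rho\le1/2$, the bounds of Theorem~\ref{thm:main} hold for $J_2/\alpha$.
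\end{Theorem}
\begin{proof}
Write $\Gm=\m{Z}^*|\m{S}|\m{Z}$ with $\m{Z}=\bar{\m{M}}^{1/2}\Dl^{1/2}$. Since $\m{Z}\m{Z}^*$ is similar to $\bar{\m{L}}$, we have $\|\Gm\|\le\lambda_n\max_i\|\m{S}_i\|$.

Let $\text{Re}\,s\ge0$ and $s\ne0$. The distance from $-\alpha s$ to $\Sigma$ is at least $\alpha|s|\cos\theta$, so $\|(\alpha s\m{I}+\Gm)^{-1}\|\le1/(\alpha|s|\cos\theta)$. Hence $\m{R}(s)=\frac{s}{s+\alpha}(\alpha s\m{I}+\Gm)^{-1}\Gm$ has norm at most $\rho$, and
\begin{equation}\label{eq:factor}
(s^2+\alpha s)\m{I}+\Gm=\frac{s+\alpha}{\alpha}(\alpha s\m{I}+\Gm)(\m{I}-\m{R}(s))
\end{equation}
is invertible. The matrices $\Th$ and $\Gm$ have the same eigenvalues. So $s^2+\alpha s+\nu$ is Hurwitz for every eigenvalue $\nu\ne0$ of $\Th$.

The error $\m{z}=\m{S}(\m{x}-\m{x}^\infty)$ of \eqref{eq:law2} solves $\ddot{\m{z}}+\alpha\dot{\m{z}}+\Th\m{z}=\m{0}$, with $\m{z}(0)=\m{y}(0)$ and $\dot{\m{z}}(0)=\m{0}$. The subspace defined by the constraint in \eqref{eq:y} contains $\text{im}(\Th)$ and meets $\ker(\Th)=\text{im}(\m{1}_n\otimes\m{I}_d)$ only at zero. Thus $\m{z}$ stays in a subspace on which $\Th$ is invertible, and it decays exponentially.

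By \eqref{eq:factor}, the Laplace transform of $\Dl^{1/2}\m{z}(t)$ is
\[
(\m{I}-\m{R}(s))^{-1}\,\alpha(\alpha s\m{I}+\Gm)^{-1}\Dl^{1/2}\m{y}(0).
\]
Without its first factor, this is the transform of $\Dl^{1/2}\m{y}(t/\alpha)$, whose squared $L^2$ norm is $\alpha J$. Plancherel's theorem gives the claim.
\end{proof}

\section{Worst-case examples}\label{sec:5}
This section shows that neither bound in Theorem~\ref{thm:main} can be improved by more than a constant factor.

\begin{Theorem}\label{thm:sharp}
Let $0<\theta<\pi/2$ and $c=\cos^5\theta/550$, and let $1\le p\le d$ be integers. On a connected unweighted graph with $2^{2p-1}$ vertices, there are two choices of scaling matrices and initial states such that Assumption~\ref{ass} holds with $\kappa=1/\cos\theta$, $q=2^{p-1}$, $m=p$, $U>0$, and, respectively,
\[
J\ge c\,p^{2\theta/\pi}U\qquad\text{and}\qquad J\le c^{-1}p^{-2\theta/\pi}U.
\]
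\end{Theorem}

The proof occupies the next three subsections, in which $\kappa=1/\cos\theta$. It suffices to take $d=p$. For $d>p$, append an identity block to every scaling matrix and zeros to every state.

\subsection{The network}
Let $\beta=\theta/\pi=\gamma/2$, and let $\m{G}\in\mb{R}^{p\times p}$ have entries
\[
g_{jk}=\frac{\sin\theta}{\pi(\beta+k-j)}=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm{i}\beta(\phi-\pi)}e^{\mathrm{i}(k-j)\phi}\,d\phi.
\]
This matrix is a compression of multiplication by $e^{\mathrm{i}\beta(\phi-\pi)}$ on $L^2(0,2\pi)$. That function has modulus one and takes values in the convex set $\mc{D}$. Hence $\m{G}\in\mc{M}$.

The vertices are the pairs $(\varepsilon,a)\in\{\pm1\}^p\times\{0,1\}^{p-1}$. For $k=1,\dots,p$, an edge of type $k$ joins $(\varepsilon,a)$ and $(\varepsilon',a')$ when $\varepsilon$ and $\varepsilon'$ differ exactly in coordinate $k$, and $a_l=a_l'$ for all $l\ge k$. Each vertex has $2^{k-1}$ edges of type $k$. Any coordinate of $\varepsilon$ can be flipped with $a$ fixed, and edges of type $p$ change $a$ arbitrarily. So the graph is connected.

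With $\m{D}_\varepsilon=\text{diag}(\varepsilon)$, choose
\[
\m{S}_{(\varepsilon,a)}=\m{D}_\varepsilon\m{G}^{-1}\m{D}_\varepsilon.
\]
The inverses of these matrices lie in $\mc{M}$, and they stay there after division by their norms. So Assumption~\ref{ass} holds. As $\m{G}$ has no zero entry, the scaling matrix determines $\varepsilon$ up to sign, and $q=2^{p-1}$.

Consider scaled states of the form $\m{y}_{(\varepsilon,a)}=\m{D}_\varepsilon\bm{\eta}$ with $\bm{\eta}\in\mb{R}^p$. Their virtual consensus point is zero because $\sum_\varepsilon\m{D}_\varepsilon=\m{0}$. Counting the edges of each type gives
\[
(\bar{\m{L}}\m{y})_{(\varepsilon,a)}=\m{D}_\varepsilon\La\bm{\eta},\qquad\La=\text{diag}(2,4,\dots,2^p).
\]
So the dynamics preserves this form, $\bm{\eta}$ decays exponentially, and
\begin{equation}\label{eq:red}
\begin{gathered}
\m{G}\dot{\bm{\eta}}=-\La\bm{\eta},\\
J=n\int_0^\infty\bm{\eta}^\top\La\bm{\eta}\,dt,\qquad U=n\,\bm{\eta}(0)^\top\m{G}\bm{\eta}(0).
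\end{gathered}
\end{equation}
The same statements hold with $\m{G}^\top$ in place of $\m{G}$.

\subsection{Example 1: large total disagreement}
Take $\bm{\eta}(0)=\m{G}^{-1}\m{1}_p$, so that $0<U\le n\kappa p$. Write $J_0=J/n$.

Fix $k\in\{1,\dots,p\}$, and let $\m{G}_k$ be the leading $k\times k$ block of $\m{G}$. Expand in partial fractions
\[
\prod_{j=1}^k\frac{j-s}{\beta+j-s}=1-\sum_{l=1}^k\frac{u_l}{\beta+l-s}.
\]
Setting $s=1,\dots,k$ shows that $\m{G}_k\m{u}=\pi^{-1}\sin\theta\,\m{1}_k$. The residue at $s=\beta+k$ and Bernoulli's inequality give
\[
u_k=\beta\prod_{j=1}^{k-1}\Big(1+\frac\beta j\Big)\ge\beta\prod_{j=1}^{k-1}\Big(1+\frac1j\Big)^\beta=\beta k^\beta.
\]
Let $\m{b}^\top$ be the last row of $\m{G}_k^{-1}$, padded with zeros to length $p$. Then $\m{b}^\top\m{1}_p=\pi u_k/\sin\theta\ge k^\beta$. Both $\m{b}$ and $\m{G}^\top\m{b}$ have norm at most $\kappa$, and the first $k-1$ entries of $\m{G}^\top\m{b}$ vanish.

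Let $\hat{\bm{\eta}}$ be the Laplace transform of $\bm{\eta}$. For $s\in[2^k,2^{k+1}]$, the vector $\bm{\zeta}=s\hat{\bm{\eta}}(s)$ solves $(\m{G}+\La/s)\bm{\zeta}=\m{1}_p$. Multiplying by $\m{b}^\top$ gives
\begin{align*}
k^\beta&\le\kappa\Big(\sum_{j\ge k}\zeta_j^2\Big)^{1/2}+\kappa\Big(\sum_{j\le k}(2^j/s)^2\zeta_j^2\Big)^{1/2}\\
&\le(1+\sqrt2)\,\kappa\,(\bm{\zeta}^\top\La\bm{\zeta}/s)^{1/2},
\end{align*}
since $2^j/s\ge1/2$ for $j\ge k$ and $2^j/s\le1$ for $j\le k$. Thus $\hat{\bm{\eta}}^\top\La\hat{\bm{\eta}}\ge k^\gamma/(6\kappa^2s)$ on this interval. By Hilbert's inequality,
\begin{equation}\label{eq:J0}
J_0\ge\frac1\pi\int_0^\infty\hat{\bm{\eta}}^\top\La\hat{\bm{\eta}}\,ds\ge\frac{\ln2}{6\pi\kappa^2}\sum_{k=1}^pk^\gamma\ge\frac{p^{1+\gamma}}{55\kappa^2}.
\end{equation}
Hence $J/U\ge p^\gamma/(55\kappa^3)$, which proves the first claim.

\subsection{Example 2: small total disagreement}
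Keep $\bm{\eta}$ and $J_0$ from Example~1. In the network built from $\m{G}^\top$, consider the solution $\tilde{\bm{\eta}}$ of the reduced equation with
\[
\tilde{\bm{\eta}}(0)=\int_0^\infty e^{-s\m{G}^{-\top}\La}\m{G}^{-\top}\La\bm{\eta}(s)\,ds.
\]
Denote its two quantities in \eqref{eq:red} by $\tilde J$ and $\tilde U$. Since $\m{G}^{-1}e^{-s\La\m{G}^{-1}}\m{1}_p=\bm{\eta}(s)$, we have $\tilde{\bm{\eta}}(0)^\top\m{1}_p=J_0$. Thus $\|\tilde{\bm{\eta}}(0)\|^2\ge J_0^2/p$, and $\tilde U\ge nJ_0^2/(\kappa p)$.

With $\m{T}=\La^{1/2}\m{G}^{-\top}\La^{1/2}$, one has $W(\m{T})\subset\Sigma$ and
\[
\La^{1/2}\tilde{\bm{\eta}}(t)=\int_0^\infty\m{T}e^{-(t+s)\m{T}}\La^{1/2}\bm{\eta}(s)\,ds.
\]
By \eqref{eq:analytic}, $\|\m{T}e^{-(t+s)\m{T}}\|\le\kappa/(t+s)$. Hilbert's inequality gives $\tilde J\le n\pi^2\kappa^2J_0$. With \eqref{eq:J0},
\[
\tilde J/\tilde U\le\pi^2\kappa^3p/J_0\le550\,\kappa^5p^{-\gamma}.
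\]
This completes the proof of Theorem~\ref{thm:sharp}.

\subsection{The exact order of the worst case}
\begin{Corollary}
Fix $\theta\in(0,\pi/2)$ and $\kappa\ge1/\cos\theta$. Consider all solutions of \eqref{eq:law} in $\mb{R}^d$ with $U>0$, on connected undirected graphs and under Assumption~\ref{ass}. Up to factors that depend only on $\kappa$, the suprema of $J/U$ and of $U/J$ both equal
\begin{itemize}
\item $\min\{d,\log_2(2q)\}^{2\theta/\pi}$ over networks with at most $q$ distinct scaling matrices;
\item $\min\{d,\log_2n\}^{2\theta/\pi}$ over networks with at most $n$ agents, $n\ge2$.
\end{itemize}
The same is true if only unweighted graphs are allowed.
\end{Corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} and $q\le n$. For the lower bounds, apply Theorem~\ref{thm:sharp} with $p=\min\{d,\lfloor\log_2(2q)\rfloor\}$ and $p=\min\{d,\lfloor\frac12\log_2(2n)\rfloor\}$, respectively.
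\end{proof}

By Theorem~\ref{thm:double}, these orders also hold with $J_2/\alpha$ in place of $J$, for double integrators that start at rest with $\rho\le1/2$.

\section{Conclusions}\label{sec:6}
This paper found the worst-case order of the total disagreement of matrix-scaled consensus on fixed, connected, undirected graphs. For scaling matrices of bounded conditioning, the symmetric identity $J=U/2$ survives up to a factor of exact order $\min\{d,\log_2(2q)\}^{2\theta/\pi}$. Bounding either the number of topics or the number of belief systems therefore bounds this factor for networks of any size. The dependence of the constants on $\kappa$ was not optimized. The extremal graphs have large degrees, and the exact order for graphs of bounded degree was not determined. Another open case is that of double integrators with damping close to the stability threshold.

\end{document}
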